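\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{lmodern,amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\begin{document}
\title[Exact geometric dwell time of Hilfer impulsive systems]{Exact geometric dwell time of Hilfer fractional impulsive differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how far apart the impulses must be for generalized Mittag-Leffler stability to imply weighted decay, for Hilfer systems of order $0<\mu<1$ and type $0\le\nu\le1$ whose lower bound changes at every impulse. Caputo systems with non-expanding impulses need no restriction and are left aside. In all other cases, no lower bound on the arithmetic mean of the dwell times is sufficient, whereas a lower bound on their geometric mean is. The exact threshold and the optimal algebraic rate of decay above it are obtained, for instantaneous and non-instantaneous impulses. The threshold agrees with that of equally spaced impulses for every impulse gain if and only if $\nu\ge\mu/(1-\mu)$, or $\nu=0$ and $\mu\le1/2$. Further, for irreducible linear systems with an asymptotically stable flow and an invertible jump, boundedness under a geometric dwell time is shown to be equivalent to the existence of a Lyapunov norm.
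\end{abstract}
\maketitle

\section{Introduction}
A process that is disturbed repeatedly needs time to recover between the disturbances. This is so when they are instantaneous, as with mechanical impacts, and also when they act over an interval, as in the non-instantaneous model of Hern\'andez and O'Regan \cite{HO}. In practice the recovery periods, called dwell times, are irregular and only some average of them is known. For systems of integer order, the arithmetic mean is the appropriate average. If the state decays like $e^{-\gamma t}$ between impulses and each impulse enlarges it by at most a factor $\kappa>1$, an average dwell time greater than $(\log\kappa)/\gamma$ gives stability. For this theory one can refer to Hespanha and Morse \cite{HM} and Hespanha \textit{et al}.\ \cite{HLT}, and for converse Lyapunov theorems to Wirth \cite{Wirth} and Della Rossa and Tanwani \cite{DT}.

Materials with memory recover according to a power law. They are often modeled with the derivative of Hilfer \cite{Hilfer}, of order $\mu$ and type $\nu$, which reduces to the Riemann-Liouville derivative for $\nu=0$ and to the Caputo derivative for $\nu=1$. In an impulsive model, the lower bound of the derivative is either kept fixed or moved to each impulsive point. The two choices give different problems, as explained by Webb \cite{Webb}, and only the second is considered here.

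For changed lower bounds, Mittag-Leffler stability of impulsive Caputo equations was studied by Agarwal \textit{et al}.\ \cite{AHO}, and Lipschitz stability of impulsive Riemann-Liouville equations by Bohner and Hristova \cite{BH}. Raghavan, Sukavanam and Zhai \cite{RSZ} introduced generalized Mittag-Leffler stability for impulsive Hilfer systems. Their notion bounds the solution by a product with one Mittag-Leffler factor for each dwell time. Recently, Khalid \cite{Khalid} deduced exponential decay from such a product for dissipative scalar Caputo equations without jumps, when the dwell times are bounded above and below. In that setting every factor is less than one. For $\nu<1$, or for expanding impulses, a short dwell time contributes a factor greater than one, and a Mittag-Leffler stable system may have growing solutions. It is therefore natural to ask \emph{which average of the dwell times makes the product tend to zero, and how large this average has to be.} This question does not seem to have been considered.

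The present work shows that the answer is the geometric mean. Suppose that $\nu<1$ or that the impulse gain $\kappa$ exceeds one. Theorem \ref{thm:main} gives the exact threshold $\tau_*$ for the geometric mean and a weighted algebraic rate of decay above it, which is optimal by Corollary \ref{cor:optimal}. No power mean of positive exponent admits any threshold (Theorem \ref{thm:adt}). Equally spaced impulses determine $\tau_*$ for every gain exactly when $\nu\ge\mu/(1-\mu)$, or $\nu=0$ and $\mu\le1/2$. For the other parameters and large gains, bursts of impulses separated by long pauses are strictly worse. In particular, for $\mu\le1/2$ some intermediate types behave unlike both classical derivatives. Finally, Theorem \ref{thm:linear} gives a necessary and sufficient condition for an individual linear system, provided that its flow is asymptotically stable, its jump is invertible, and the two matrices have no nontrivial common invariant subspace.

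The paper is arranged as follows. Section 2 collects the notions that are needed. Section 3 describes the shape of the Mittag-Leffler factor in logarithmic scale. In Section 4, the geometric dwell time is defined and two lemmas are proved. Section 5 contains the main theorem, which covers non-instantaneous impulses and includes instantaneous ones. Section 6 treats linear systems and the classical average dwell time.

\section{Essential notions}
Throughout, $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu$, so that $\mu\le\lambda\le1$. The Euclidean norm and its operator norm are written $\|\cdot\|$, and $C$ denotes positive constants that may change from line to line. The fractional integral and the Hilfer derivative are
\begin{align*}
{}_{t_0}I^{\mu}_{t}f(t)=\frac{1}{\Gamma(\mu)}\int_{t_0}^{t}(t-u)^{\mu-1}f(u)\,du,\qquad
{}_{t_0}D^{\mu,\nu}_{t}={}_{t_0}I_t^{\lambda-\mu}\,\frac{d}{dt}\,{}_{t_0}I_t^{1-\lambda}.
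\end{align*}
The space $C_{1-\lambda}[t_0,p]$ consists of the functions $f$ on $(t_0,p]$ for which $(t-t_0)^{1-\lambda}f(t)$ extends continuously to $[t_0,p]$.

Let $t_0<p_0\le t_1<p_1\le\cdots$. The numbers $h_i=p_i-t_i$ are the \emph{dwell times}, and $S_i=h_0+\dots+h_{i-1}$. Consider the system in $\mathbb{R}^n$
\begin{align}\label{eq:system}
\begin{cases}
{}_{t_i}D^{\mu,\nu}_{t}x(t)=g(t,x(t)), & t\in(t_i,p_i],\\
x(t)=\zeta_i(t,x(p_i)), & t\in(p_i,t_{i+1}],\\
\lim_{t\downarrow t_i}(t-t_i)^{1-\lambda}x(t)=x_i, & i=0,1,\ldots,
\end{cases}
\end{align}
where $x_0$ is given and $x_{i+1}=\zeta_i(t_{i+1},x(p_i))$. This is the system of \cite{RSZ}, with the impulsive condition solved for $x(t)$. The impulses are instantaneous when $p_i=t_{i+1}$ for all $i$. Solutions are understood in the mild sense, that is, $x\in C_{1-\lambda}[t_i,p_i]$ and
\[
x(t)=x_i(t-t_i)^{\lambda-1}+{}_{t_i}I_t^{\mu}g(t,x(t)),\qquad t\in(t_i,p_i].
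\]

Let $E_{\mu,\lambda}(z)=\sum_{k\ge0}z^k/\Gamma(\mu k+\lambda)$ and $E_\mu=E_{\mu,1}$. For a square matrix $A$ put
\[
\Phi_A(t)=\Gamma(\lambda)\,t^{\lambda-1}E_{\mu,\lambda}(At^{\mu}).
\]
For $f\in C_{1-\lambda}[0,h]$, summing the Neumann series shows that the unique solution of $x=x_0t^{\lambda-1}+{}_0I_t^{\mu}(Ax+f)$ in this space is
\begin{align}\label{eq:voc}
x(t)=\Phi_A(t)x_0+\int_0^t(t-u)^{\mu-1}E_{\mu,\mu}\big(A(t-u)^{\mu}\big)f(u)\,du.
\end{align}
Two constants $\gamma,\kappa>0$ are fixed, and the following notation is used:
\begin{align*}
\Phi=\Phi_{-\gamma},\qquad P_i=\prod_{l=0}^{i-1}\kappa\Phi(h_l),\qquad
d=\begin{cases}1-\lambda+\mu,&\nu>0,\\ 1+\mu,&\nu=0.\end{cases}
\end{align*}

\begin{proposition}[\cite{GKMR}, {\cite[Theorem 1.4]{Podlubny}}]\label{prop:known}
The following statements hold.
\begin{enumerate}[\rm(1)]
\item Let $B_1=\sin\lambda\pi$, $B_0=\sin(\lambda-\mu)\pi$ and $\omega=\cos\mu\pi$. For $t>0$,
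\[
t^{\lambda-1}E_{\mu,\lambda}(-t^{\mu})=\int_0^\infty e^{-rt}\varrho(r)\,\frac{dr}{r},\qquad
\varrho(r)=\frac{r^{1-\lambda}}{\pi}\,\frac{r^\mu(B_1r^\mu+B_0)}{r^{2\mu}+2\omega r^\mu+1}.
\]
\item Let $\mu\pi/2<\vartheta<\mu\pi$. As $|z|\to\infty$, uniformly in $\vartheta\le|\arg z|\le\pi$,
\[
E_{\mu,\lambda}(z)=-\frac{z^{-1}}{\Gamma(\lambda-\mu)}-\frac{z^{-2}}{\Gamma(\lambda-2\mu)}+O(|z|^{-3}).
\]
\end{enumerate}
\end{proposition}

The numbers $B_0,B_1$ are nonnegative and not both zero, so $\varrho>0$. Hence $\Phi$ is positive, strictly decreasing and log-convex. The choice $\lambda=\mu$ shows that $E_{\mu,\mu}$ is positive on the negative axis.

A matrix $A$ is said to satisfy the \emph{Matignon condition} \cite{Matignon} if all its eigenvalues $z$ satisfy $z\ne0$ and $|\arg z|>\mu\pi/2$. For such a matrix, the power series and statement (2), inserted in Cauchy's formula on small circles around the eigenvalues, give
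\begin{align}\label{eq:limits}
\lim_{h\to0}h^{1-\lambda}\Phi_A(h)=I,\qquad
\lim_{h\to\infty}h^{d}\Phi_A(h)=
\begin{cases}-\Gamma(\lambda)A^{-1}/\Gamma(\lambda-\mu),&\nu>0,\\ -\Gamma(\mu)A^{-2}/\Gamma(-\mu),&\nu=0.\end{cases}
\end{align}
In particular, $\|\Phi_A(h)\|\le C\min(h^{\lambda-1},h^{-d})$ for all $h>0$.

\begin{definition}\label{def:ML}
The zero solution of \eqref{eq:system} is \emph{generalized Mittag-Leffler stable with rate $\gamma$ and gain $\kappa$} if there are $K,a,b>0$ such that every solution satisfies
\[
\|x(t)\|^{a}\le K\|x_0\|^{ab}\times
\begin{cases}P_i\,\Phi(t-t_i),&t\in(t_i,p_i],\\ P_{i+1},&t\in(p_i,t_{i+1}].\end{cases}
\]
\end{definition}

The choice $\kappa=1/\Gamma(\lambda)$ gives Definitions 4.2 and 4.3 of \cite{RSZ}, where the second index of the Mittag-Leffler function is read as $\lambda$, as in the proofs there. The estimate is an equality, with $K=a=b=1$ and $x_i=P_ix_0$, for the \emph{scalar model}
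\begin{align}\label{eq:model}
n=1,\qquad g(t,x)=-\gamma x,\qquad \zeta_i(t,y)=\kappa y.
\end{align}
The next lemma shows how the definition can be verified for nonlinear systems. It is a standard comparison argument (see \cite[Theorem 6.1]{Khalid} for a scalar Caputo version) and is included for completeness.

\begin{lemma}
Let $\langle\cdot,\cdot\rangle_i$ be inner products whose norms $|\cdot|_i$ are equivalent to $\|\cdot\|$ uniformly in $i$. Assume that $g$ is continuous on $[t_i,p_i]\times\mathbb{R}^n$ and satisfies there
\[
|g(t,x)|_i\le L|x|_i,\qquad \langle x,g(t,x)\rangle_i\le-\gamma|x|_i^2,
\]
and that $|\zeta_i(t,y)|_{i+1}\le\kappa|y|_i$. Then Definition \ref{def:ML} holds with $a=b=1$.
\end{lemma}

\begin{proof}
Fix $i$ and take $t_i=0$. For $R>0$ one has $|g(t,x)+Rx|_i\le(R-\gamma_R)|x|_i$, where $\gamma_R=R-\sqrt{R^2-2R\gamma+L^2}$. Let $\mathcal K$ be the convolution with the positive kernel $t^{\mu-1}E_{\mu,\mu}(-Rt^\mu)$. By \eqref{eq:voc}, the function $v=|x|_i$ satisfies
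\[
v\le|x_i|_i\,\Phi_{-R}+(R-\gamma_R)\mathcal Kv,
\]
and $|x_i|_i\Phi_{-\gamma_R}$ satisfies the corresponding equality. The Volterra operator $\mathcal K$ is positive and has spectral radius zero on $L^1(0,h_i)$, so iteration gives $v\le|x_i|_i\Phi_{-\gamma_R}$. Letting $R\to\infty$ yields $v\le|x_i|_i\Phi$. Thus $|x_{i+1}|_{i+1}\le\kappa\Phi(h_i)|x_i|_i$, and the assertion follows by induction.
\end{proof}

\section{The Mittag-Leffler Factor in Logarithmic Scale}
The slope of $-\log\Phi$ as a function of $\log h$ is
\[
\eta(h)=-\frac{h\Phi'(h)}{\Phi(h)}.
\]
Thus $h^s\Phi(h)$ increases where $\eta<s$ and decreases where $\eta>s$.

\begin{definition}
The pair $(\mu,\nu)$ is \emph{regular} if $\lambda\ge2\mu$, that is $\nu\ge\mu/(1-\mu)$, or if $\nu=0$ and $\mu\le1/2$. Otherwise it is \emph{exceptional}.
\end{definition}

\begin{theorem}\label{thm:shape}
There is $h_*\in(0,\infty]$ such that $\eta$ is a strictly increasing map of $(0,h_*)$ onto $(1-\lambda,d)$, and $\eta>d$ on $(h_*,\infty)$. Moreover, $h_*=\infty$ if and only if $(\mu,\nu)$ is regular.
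\end{theorem}

\begin{proof}
After rescaling $h$, it can be assumed that $\gamma=1$. The power series gives
\begin{align}\label{eq:eta0}
\eta(h)=1-\lambda+\frac{\mu\Gamma(\lambda)}{\Gamma(\lambda+\mu)}h^\mu+O(h^{2\mu}),\qquad h\to0.
\end{align}

\noindent\underline{Step 1.} An integral representation of $\eta-s$.

Since $\varrho(0)=0$, integration by parts gives $-h\Phi'(h)=\Gamma(\lambda)\int_0^\infty e^{-rh}\varrho'(r)\,dr$. With $y=r^\mu$,
\[
\frac{r\varrho'(r)}{\varrho(r)}=1-\lambda+\mu\theta(y),\qquad
\theta(y)=\frac{B_1y}{B_1y+B_0}+\frac{1-y^2}{y^2+2\omega y+1},
\]
and $\theta$ is bounded on $(0,\infty)$. Writing $s=1-\lambda+\mu\sigma$, it follows that
\begin{align}\label{eq:laplace}
\Phi(h)\big(\eta(h)-s\big)=\int_0^\infty e^{-rh}f_s(r)\,dr,\qquad
f_s(r)=\mu\Gamma(\lambda)\frac{\varrho(r)}{r}\big(\theta(r^\mu)-\sigma\big).
\end{align}
Clearing the denominators shows that $f_s(r)$ has the sign of $Q(y)=q_0+q_1y+q_2y^2+q_3y^3$, where
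\begin{align*}
q_0&=(1-\sigma)B_0, & q_1&=(2-\sigma)B_1-2\sigma\omega B_0,\\
q_2&=2(1-\sigma)\omega B_1-(1+\sigma)B_0, & q_3&=-\sigma B_1.
\end{align*}
Call $s$ a \emph{crossing level} if, for some $r_0>0$, the function $f_s$ is positive on $(0,r_0)$ and negative on $(r_0,\infty)$.

\smallskip
\noindent\underline{Step 2.} Every $s\in(1-\lambda,d)$ is a crossing level. So is $s=d$ in the exceptional case, while $f_d<0$ in the regular case.

Let $\nu=0$. Then $B_0=0<B_1$, the value $s=d$ corresponds to $\sigma=2$, and
\[
Q(y)=B_1y\big[(2-\sigma)+2(1-\sigma)\omega y-\sigma y^2\big].
\]
For $0<\sigma<2$ the bracket has exactly one positive zero, where it passes from positive to negative values. For $\sigma=2$ one has $Q(y)=-2B_1y^2(y+\omega)$. This is negative if $\mu\le1/2$, and it changes sign once, in the same direction, if $\mu>1/2$.

Let $\nu>0$. Then $B_0>0$, and $s=d$ corresponds to $\sigma=1$. For $0<\sigma<1$ one has $q_0>0$, and the leading nonzero coefficient of $Q$ is negative. Hence the coefficients change sign exactly once, unless $q_1<0<q_2$. These two inequalities read
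\[
(2-\sigma)B_1<2\sigma\omega B_0,\qquad (1+\sigma)B_0<2(1-\sigma)\omega B_1.
\]
The second forces $B_1>0$. Multiplying them gives
\[
2\le(2-\sigma)(1+\sigma)<4\sigma(1-\sigma)\omega^2\le1,
\]
which is impossible. By Descartes' rule of signs, $s$ is a crossing level. For $\sigma=1$, the identity $B_1-2\omega B_0=\sin(2\mu-\lambda)\pi$ gives
\[
Q(y)=y\big[\sin(2\mu-\lambda)\pi-2B_0y-B_1y^2\big].
\]
As $|2\mu-\lambda|<1$, this is negative if $\lambda\ge2\mu$, and it changes sign once, from positive to negative, if $\lambda<2\mu$.

\smallskip
\noindent\underline{Step 3.} Conclusion.

Let $s>1-\lambda$ be a crossing level. By \eqref{eq:laplace},
\[
F(h):=e^{r_0h}\Phi(h)\big(\eta(h)-s\big)=\int_0^\infty e^{(r_0-r)h}f_s(r)\,dr.
\]
Since $(r_0-r)f_s(r)>0$ for $r\neq r_0$, one has $F'>0$. As $h\to\infty$, the integral over $(0,r_0)$ tends to $+\infty$ and the rest tends to zero. By \eqref{eq:eta0}, $F<0$ near $0$. Therefore $\eta-s$ has exactly one zero, and it is negative before this zero and positive after it.

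In the exceptional case let $h_*$ be the zero of $\eta-d$. In the regular case $\eta<d$ everywhere by \eqref{eq:laplace}, and $h_*=\infty$ is taken. It has been shown that $\eta$ takes every value in $(1-\lambda,d)$, and that $\eta(h)\in(1-\lambda,d)$ implies $\eta(h')>\eta(h)$ for all $h'>h$. By \eqref{eq:eta0} this applies to all small $h$, so $\eta>1-\lambda$ everywhere. It then applies to all $h<h_*$, which proves the theorem.
\end{proof}

\begin{remark}
The argument of Step 3 is Laguerre's rule of signs. The regular range also occurs in work of Simon \cite{Simon} and Ferreira and Simon \cite{FS}, as the range in which the Wright density with Laplace transform $\Gamma(\lambda)E_{\mu,\lambda}(-z)$ is multiplicatively strongly unimodal. In that range, the monotonicity of $\eta$ can be deduced from their results and Pr\'ekopa's theorem. The exact threshold below also needs the description of $\eta$ in the exceptional range.
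\end{remark}

\section{Dwell-Time Analysis}
\begin{definition}
Let $\tau>0$ and $0<c\le1$. The class $\mathcal G(\tau,c)$ consists of the sequences of dwell times such that
\[
h_0h_1\cdots h_{i-1}\ge c\,\tau^{i}\qquad\text{for all } i\ge1.
\]
The members of $\mathcal G(\tau)=\bigcup_c\mathcal G(\tau,c)$ are said to have \emph{geometric dwell time} $\tau$.
\end{definition}

The class $\mathcal G(\tau)$ contains every sequence with $\liminf(h_0\cdots h_{i-1})^{1/i}>\tau$. Individual dwell times may be arbitrarily short or long, and $S_i\to\infty$ by the inequality of arithmetic and geometric means.

If $\nu=1$ and $\kappa\le1$, log-convexity and $\Phi(0)=1$ give $P_i\le\Phi(S_i)$, so $P_i\to0$ whenever $S_i\to\infty$. This case is excluded by the following condition.

\begin{condition}\label{c1}
Either $\nu<1$ or $\kappa>1$.
\end{condition}

Under Condition \ref{c1} there is a unique $T>0$ with $\kappa\Phi(T)=1$. This is the threshold for equal dwell times: if $h_i\equiv h$, then $P_i\to0$ exactly when $h>T$. Define
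\begin{align}\label{eq:tau}
\tau_*=\begin{cases}T,&T\le h_*,\\ h_*\big(\kappa\Phi(h_*)\big)^{1/d},&T>h_*.\end{cases}
\end{align}
In the second case $h^d\Phi(h)$ has its strict maximum at $h_*$ by Theorem \ref{thm:shape}, and so
\begin{align}\label{eq:ratio}
\Big(\frac{\tau_*}{T}\Big)^d=\frac{h_*^d\,\Phi(h_*)}{T^d\,\Phi(T)}>1.
\end{align}

\begin{definition}
Let $M:(0,\infty)\to\mathbb{R}^{n\times n}$. A pair $(\tau,s)$ with $\tau>0$ and $s\ge0$ is \emph{admissible} for $M$ if there is a norm $|\cdot|$ on $\mathbb{R}^n$, called a \emph{Lyapunov norm}, such that
\[
|M(h)y|\le(\tau/h)^s|y|\qquad\text{for all } h>0,\ y\in\mathbb{R}^n.
\]
\end{definition}

An admissible pair remains admissible when $\tau$ is increased. The following two lemmas are used in the proofs of the main theorems.

\begin{lemma}\label{lem:scalar}
Let Condition \ref{c1} hold. The scalar function $\kappa\Phi$ has an admissible pair $(\tau,s)$ if and only if $\tau\ge\tau_*$. Every admissible $s$ lies in $(0,d]$, and for given $\tau\geq\tau_*$ the least one is
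\begin{align}\label{eq:s}
s(\tau)=\sup_{0<h<\tau}\frac{\log(\kappa\Phi(h))}{\log(\tau/h)}.
\end{align}
\end{lemma}

\begin{proof}
Let $(\tau,s)$ be admissible. Then $s>0$, because $\kappa\Phi>1$ on $(0,T)$, and $s\le d$ by \eqref{eq:limits}. Taking $h=T$ gives $\tau\ge T$. If $T>h_*$, taking $h=h_*$ gives $\kappa\Phi(h_*)\le(\tau/h_*)^s\le(\tau/h_*)^d$. Thus $\tau\ge\tau_*$ in both cases.

Conversely, let $T\le h_*$ and $s=\eta(T)$. By Theorem \ref{thm:shape}, $h^s\Phi(h)$ is largest at $h=T$, so $(T,s)$ is admissible. If $T>h_*$, then $h^d\Phi(h)$ is largest at $h_*$, so $(\tau_*,d)$ is admissible.

Finally, the inequalities for $h<\tau$ say exactly that $s\ge s(\tau)$, and those for $h\ge\tau$ remain true when $s$ is decreased.
\end{proof}

\begin{lemma}\label{lem:product}
Assume that $\|M(h)\|\le C\min(h^{\lambda-1},h^{-d})$, that $(\tau',s')$ is admissible for $M$ with $0<s'\le d$, and that $\tau>\tau'$. Then $(\tau,s)$ is admissible for some $s<d$. For every such $s$ and every $c\in(0,1]$, there is a constant $C$ such that
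\[
\|M(h_{i-1})\cdots M(h_0)\|\le C(1+S_i)^{s-d}
\]
for all $i$ and all sequences in $\mathcal G(\tau,c)$.
\end{lemma}

\begin{proof}
In the operator norm belonging to $(\tau',s')$, for $0<\varepsilon<1$,
\[
|M(h)|\le(Ch^{\lambda-1})^{\varepsilon}(\tau'/h)^{(1-\varepsilon)s'}=C^\varepsilon(\tau')^{(1-\varepsilon)s'}h^{-s},
\]
where $s=(1-\varepsilon)s'+\varepsilon(1-\lambda)<d$. As $\varepsilon\to0$, the coefficient divided by $\tau^s$ tends to $\rho:=(\tau'/\tau)^{s'}<1$. This proves the first assertion.

Now let $(\tau,s)$ be any admissible pair with $\beta:=d-s>0$. In the operator norm belonging to it, $|M(h)|\le(\tau/h)^s\min(1,Ch^{-\beta})$. Let $u_i$ be the quantity to be estimated. Multiplying the bounds in each of the two norms, and using $h_0\cdots h_{i-1}\ge c\tau^i$, gives
\begin{align}\label{eq:two}
u_i\le C\rho^{\,i}\qquad\text{and}\qquad u_i\le C\prod_{l<i}\min(1,Ch_l^{-\beta}).
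\end{align}
It suffices to show that $u_i\le CS_i^{-\beta}$ when $S_i\ge1$. If $i\ge\sqrt{S_i}$, this follows from the first bound. If $h_l\ge S_i/2$ for some $l<i$, it follows from one factor of the second bound. In the remaining case $i\geq 2$, and the two largest of $h_0,\dots,h_{i-1}$ are both at least $S_i/(2i)\ge\sqrt{S_i}/2$. Their two factors in \eqref{eq:two} give the estimate.
\end{proof}

\section{Geometric Dwell Time of the Hilfer Fractional Differential System with Non-Instantaneous Impulses}
In this section the lengths $t_{i+1}-p_i\ge0$ are arbitrary, so instantaneous impulses are included. Let $S(t)$ be the total length of $[t_0,t]\cap\bigcup_i(t_i,p_i]$. It equals $t-t_0$ in the instantaneous case. For $\lambda<1$ the weighted initial condition makes the solution singular just after $t_i$, and this is accounted for by the weight
\[
W(t)=\begin{cases}\min(1,t-t_i)^{1-\lambda},&t\in(t_i,p_i],\\ 1,&t\in(p_i,t_{i+1}].\end{cases}
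\]

\begin{theorem}\label{thm:main}
Let Condition \ref{c1} hold, and let $\tau_*$ and $s(\tau)$ be given by \eqref{eq:tau} and \eqref{eq:s}.
\begin{enumerate}[\rm(1)]
\item Let $\tau>\tau_*$. Then $\beta(\tau):=d-s(\tau)>0$. If the zero solution of \eqref{eq:system} is generalized Mittag-Leffler stable with rate $\gamma$ and gain $\kappa$, and the dwell times belong to $\mathcal G(\tau,c)$, then
\[
W(t)\|x(t)\|^a\le CK\|x_0\|^{ab}\big(1+S(t)\big)^{-\beta(\tau)},\qquad t>t_0,
\]
where $C$ depends only on $\mu,\nu,\gamma,\kappa,\tau$ and $c$.
\item Let $\tau<\tau_*$. Then there is a periodic sequence in $\mathcal G(\tau,1)$ for which $|x_i|$ grows geometrically, for every nonzero solution of the scalar model \eqref{eq:model}.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Step 1.} The case $\tau>\tau_*$.

By Lemma \ref{lem:scalar} and \eqref{eq:limits}, Lemma \ref{lem:product} applies to $M=\kappa\Phi$ with $\tau'=\tau_*$. Hence $\beta=\beta(\tau)>0$ and $P_i\le C(1+S_i)^{-\beta}$. On $(p_i,t_{i+1}]$ one has $S(t)=S_{i+1}$, and the assertion follows. On $(t_i,p_i]$ one has $S(t)=S_i+t-t_i$ and $W(t)\Phi(t-t_i)\le C(1+t-t_i)^{-d}$. Since $\beta<d$,
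\[
W(t)P_i\Phi(t-t_i)\le C\big[(1+S_i)(1+t-t_i)\big]^{-\beta}\le C\big(1+S(t)\big)^{-\beta}.
\]

\noindent\underline{Step 2.} The case $\tau<\tau_*$.

If $\tau<T$, take $h_i\equiv\tau$. Otherwise $h_*<T\le\tau<\tau_*$. Let one period consist of a pause $H=\tau(\tau/h_*)^m$ followed by a burst of $m$ dwell times equal to $h_*$. Since $Hh_*^{\,j}\ge\tau^{j+1}$ for $0\le j\le m$, the sequence lies in $\mathcal G(\tau,1)$. By \eqref{eq:limits} and \eqref{eq:tau}, one period multiplies the solution by
\[
\kappa\Phi(H)\big(\kappa\Phi(h_*)\big)^m\ge C^{-1}H^{-d}(\tau_*/h_*)^{dm}=C^{-1}\tau^{-d}(\tau_*/\tau)^{dm},
\]
with $C$ independent of $m$. This exceeds one for large $m$.
\end{proof}

\begin{corollary}\label{cor:phase}
Let Condition \ref{c1} hold.
\begin{enumerate}[\rm(1)]
\item If $(\mu,\nu)$ is regular, then $\tau_*=T$. If it is exceptional, then $\tau_*>T$ exactly when $\kappa>1/\Phi(h_*)$.
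\item As $\tau\downarrow\tau_*$, the exponent $\beta(\tau)$ tends to $d-\eta(T)>0$ if $T<h_*$, and to $0$ if $T\ge h_*$.
\item $P_i\to0$ for every sequence in $\mathcal G(\tau_*)$ if and only if $T>h_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (1) follows from Theorem \ref{thm:shape} and \eqref{eq:ratio}.

For (2), let $s\le d$ be a limit point of $s(\tau)$ as $\tau\downarrow\tau_*$. Then $(\tau_*,s)$ is admissible. If $T\le h_*$, this says that $h^s\Phi(h)$ is largest at $T$, so $s=\eta(T)$. If $T>h_*$, the choice $h=h_*$ gives $(\tau_*/h_*)^d\le(\tau_*/h_*)^s$, so $s=d$.

For (3), if $T\le h_*$, then $h_i\equiv T$ gives $P_i\equiv1$. If $T>h_*$, the function $G(h)=\kappa\Phi(h)(h/\tau_*)^d$ is at most one and is strictly decreasing on $[h_*,\infty)$. A sequence in $\mathcal G(\tau_*,c)$ has infinitely many terms greater than $\sqrt{h_*\tau_*}$. Hence $P_i\le c^{-d}\prod_{l<i}G(h_l)\to0$.
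\end{proof}

\begin{example}
Take $\mu=0.4$, the order used in the example of \cite{RSZ}. The exceptional types are $0<\nu<2/3$. Thus equally spaced impulses give the correct threshold for both the Riemann-Liouville and the Caputo derivative, but for these intermediate types and large gains they do not. The error is not bounded by any fixed factor. Indeed, $T\to\infty$ as $\kappa\to\infty$, so \eqref{eq:ratio} and \eqref{eq:limits} give
\[
\lim_{\kappa\to\infty}\Big(\frac{\tau_*}{T}\Big)^d=\frac{\gamma\,\Gamma(\lambda-\mu)}{\Gamma(\lambda)}\,h_*^d\Phi(h_*)\ge\gamma\,\Gamma(\lambda-\mu)E_{\mu,\lambda}(-\gamma),
\]
and the right side tends to infinity as $\nu\downarrow0$.
\end{example}

\begin{example}
Let $\nu=1$, $\kappa>1$ and $\mu\uparrow1$. By the power series, $\Phi(h)\to e^{-\gamma h}$ and $\eta(h)\to\gamma h$ locally uniformly on $(0,\infty)$, while $d\to1$. Hence $T\to(\log\kappa)/\gamma$ and, by Theorem \ref{thm:shape}, $h_*\to1/\gamma$. Therefore
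\[
\lim_{\mu\uparrow1}\tau_*=\begin{cases}(\log\kappa)/\gamma,&1<\kappa\le e,\\ \kappa/(e\gamma),&\kappa\ge e.\end{cases}
\]
The integer order threshold is recovered only for $\kappa\le e$. For larger gains, the limiting threshold is linear in the gain instead of logarithmic.
\end{example}

\section{Dwell Time of the Linear Hilfer Fractional Differential System with Instantaneous Impulses}
\subsection{For the geometric dwell time}
Consider \eqref{eq:system} with $p_i=t_{i+1}$, $g(t,x)=Ax$ and $\zeta_i(t,y)=Jy$, where $A$ and $J$ are real matrices. By \eqref{eq:voc},
\[
x_{i+1}=M(h_i)x_i,\qquad M(h)=J\Phi_A(h).
\]
Let $\tau(A,J)$ be the infimum of the numbers $\tau$ for which some pair $(\tau,s)$ is admissible for $M$. The following conditions are used.

\begin{condition}\label{c2}
The matrix $A$ satisfies the Matignon condition, $J$ is invertible, and the pair is irreducible, that is, no subspace other than $\{0\}$ and $\mathbb{R}^n$ is invariant under both $A$ and $J$.
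\end{condition}

\begin{condition}\label{c3}
The set of all finite products of the matrices $M(h)$, $h>0$, is unbounded.
\end{condition}

Condition \ref{c2} allows $A$ to have eigenvalues with positive real part. Condition \ref{c3} excludes only the systems that are uniformly bounded for arbitrary dwell times. By \eqref{eq:limits}, it follows from Condition \ref{c2} if $\nu<1$ or if the spectral radius of $J$ exceeds one.

\begin{theorem}\label{thm:linear}
Let Condition \ref{c2} hold.
\begin{enumerate}[\rm(1)]
\item Let $\tau>0$. The sequence $(x_i)$ is bounded for every $x_0$ and all dwell times in $\mathcal G(\tau)$ if and only if some pair $(\tau,s)$ is admissible for $M$. If there is no such pair, then $\limsup\|x_i\|^{1/i}>1$ for some $x_0$ and some sequence in $\mathcal G(\tau)$ that takes finitely many values. Moreover, $\tau(A,J)<\infty$.
\item Let also Condition \ref{c3} hold, and let $\tau>\tau(A,J)$. There is a least $s_0$ for which $(\tau,s_0)$ is admissible, and $0<s_0<d$. Uniformly over $\mathcal G(\tau,c)$,
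\[
\|x_i\|\le C\|x_0\|(1+t_i-t_0)^{s_0-d}.
\]
For some $x_0$ and some sequence in $\mathcal G(\tau,1)$,
\[
\limsup_{i\to\infty}\frac{\log\|x_i\|}{\log(t_i-t_0)}=s_0-d.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\tau$. A \emph{word} is a finite, possibly empty, sequence $w=(h_0,\dots,h_{k-1})$ of positive numbers. Put
\[
M_w=M(h_{k-1})\cdots M(h_0),\qquad \ell(w)=\sum_{l<k}\log(h_l/\tau),
\]
with $M_w=I$ for the empty word. Step 1 follows the argument of Feng \cite{Feng} for irreducible families of matrices, and the norm in Step 2 is of the kind introduced by Rota and Strang \cite{RS}.

\smallskip
\noindent\underline{Step 1.} Joining two words.

Let a subspace $U$ be invariant under $M(h)$ for all $h\ge\tau$. By analyticity, it is invariant under $JE_{\mu,\lambda}(zA)$ for all real $z$, and hence under $J$ and $JA$. Then $JU=U$, so $U$ is invariant under $A$. Thus $U=\{0\}$ or $U=\mathbb{R}^n$.

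Choose a finite set $\mathcal F$ of words with all entries at least $\tau$, such that the matrices $M_f$, $f\in\mathcal F$, span the algebra generated by $I$ and $\{M(h):h\ge\tau\}$. Let $X,Y$ be nonzero matrices. The ranges of the $M_fY$ span a nonzero invariant subspace, which must be $\mathbb{R}^n$. Hence $XM_fY\ne0$ for some $f$. By compactness, there is $\delta\in(0,1]$ such that
\[
\max_{f\in\mathcal F}\|XM_fY\|\ge\delta\|X\|\|Y\|\qquad\text{for all }X,Y.
\]
Put $\alpha(w)=\log(\delta\|M_w\|)\in[-\infty,\infty)$. For any words $u,v$ there is then $f\in\mathcal F$ such that the concatenation $u\diamond v:=ufv$ satisfies
\begin{align}\label{eq:join}
\alpha(u\diamond v)\ge\alpha(u)+\alpha(v),\qquad \ell(u\diamond v)\ge\ell(u)+\ell(v).
\end{align}
Repeated joins are formed from left to right.

\smallskip
\noindent\underline{Step 2.} For $s\ge0$, the pair $(\tau,s)$ is admissible if and only if
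\begin{align}\label{eq:dual}
\alpha(w)+s\,\ell(w)\le0\qquad\text{for every word }w.
\end{align}

If the pair is admissible, then $\alpha+s\ell$ is bounded above. A positive value at some $w$ would, by \eqref{eq:join}, give unbounded values at $w\diamond\cdots\diamond w$. Conversely, under \eqref{eq:dual} the formula
\[
|y|=\sup_w e^{s\ell(w)}\|M_wy\|
\]
defines a norm with $\|y\|\le|y|\le\|y\|/\delta$. Restricting the supremum to the words with first entry $h$ gives $(h/\tau)^s|M(h)y|\le|y|$.

\smallskip
\noindent\underline{Step 3.} Proof of (1).

If $(\tau,s)$ is admissible, then $|x_i|\le c^{-s}|x_0|$ on $\mathcal G(\tau,c)$. Since $\|M(h)\|\le Ch^{-d}$, the pair $(C^{1/d},d)$ is admissible, so $\tau(A,J)<\infty$.

Suppose that no word has both $\alpha(w)>0$ and $\ell(w)>0$. Consider the convex cone in $\mathbb{R}^2$ generated by the points $(\alpha(w),\ell(w))$ with $M_w\ne0$. It does not meet the open positive quadrant. Indeed, otherwise the quadrant would contain a combination with nonnegative rational coefficients, hence one with nonnegative integer coefficients, and \eqref{eq:join} would produce a word of the excluded kind. By separation, there are $c_1,c_2\ge0$, not both zero, with $c_1\alpha(w)+c_2\ell(w)\le0$ whenever $M_w\ne0$. For large $H$, the word $(H)$ has $\ell>0$, and $M(H)\ne0$ by \eqref{eq:limits}. Therefore $c_1>0$, and $(\tau,c_2/c_1)$ is admissible by Step 2.

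Consequently, if no pair $(\tau,s)$ is admissible, some word has $\alpha(w)>0$ and $\ell(w)>0$. The infinite sequence $w\diamond w\diamond\cdots$ takes finitely many values. It lies in $\mathcal G(\tau)$, because $\ell$ is bounded below on its initial segments. The join of $m$ copies of $w$ has at most $Cm$ entries, and its matrix has norm at least $e^{m\alpha(w)}$. Hence $\limsup\|x_i\|^{1/i}>1$ when $x_0$ is a suitable coordinate vector.

\smallskip
\noindent\underline{Step 4.} The upper bound in (2).

In every admissible pair, $s>0$ by Condition \ref{c3}, and $s\le d$ by \eqref{eq:limits}. For $\tau>\tau(A,J)$ the set of admissible $s$ is nonempty, and it is closed by \eqref{eq:dual}. Let $s_0$ be its least element. Lemma \ref{lem:product}, applied with some $\tau'\in(\tau(A,J),\tau)$, gives $s_0<d$ and the stated estimate.

\smallskip
\noindent\underline{Step 5.} The exponent is attained.

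Call a word $u$ \emph{good} if $M_u\ne0$ and $\ell\ge0$ on all its initial segments. The empty word is good. Fix a good word $u$ and a number $0<s<s_0$. By Step 2 there is a word $w$ with
\[
\alpha(w)+s\,\ell(w)>0\ge\alpha(w)+s_0\,\ell(w).
\]
Thus $\ell(w)<0$ and $\alpha(w)>s|\ell(w)|$. Choose $D>0$ such that $\ell\ge-D$ on the initial segments of $w$, and put
\[
H_m=\tau e^{D+m|\ell(w)|},\qquad v_m=u\diamond(H_m)\diamond\underbrace{w\diamond\cdots\diamond w}_{m}.
\]
All initial segments of $v_m$ have $\ell\ge0$, and the sum of the entries of $v_m$ is $H_m+O(m)\sim H_m$. By \eqref{eq:join} and \eqref{eq:limits}, as $m\to\infty$,
\[
\alpha(v_m)\ge-d\log H_m+sm|\ell(w)|-O(1)=(s-d)\log H_m-O(1).
\]
So, for every $\varepsilon>0$, every good word extends to a good word $v$ whose entries have an arbitrarily large sum $\Sigma$ and for which $\|M_v\|\ge\Sigma^{s_0-d-\varepsilon}$. Repeating the extension with $\varepsilon=1,\frac12,\frac13,\dots$ produces a sequence in $\mathcal G(\tau,1)$. For a suitable coordinate vector $x_0$, the upper limit in (2) is then at least $s_0-d$. Step 4 gives the reverse inequality.
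\end{proof}

\begin{corollary}\label{cor:optimal}
Let Condition \ref{c1} hold and $\tau>\tau_*$. There is a sequence in $\mathcal G(\tau,1)$ with $\limsup(\log P_i)/(\log S_i)=-\beta(\tau)$. Hence the exponent in Theorem \ref{thm:main} cannot be increased, for either kind of impulses.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:linear} with $n=1$, $A=-\gamma$ and $J=\kappa$. By Lemma \ref{lem:scalar}, $\tau(A,J)=\tau_*$ and $s_0=s(\tau)$. In the scalar model $x(p_i)=P_{i+1}x_0/\kappa$, whatever the lengths of the impulse intervals. Also $S(t)\to S_i$ and $W(t)|x(t)|\to P_i|x_0|$ as $t\downarrow t_i$, which gives the last assertion.
\end{proof}

\subsection{For the classical average dwell time}
Following \cite{HM}, the impulses have \emph{average dwell time $\tau$ with chatter bound} $N\in\{1,2,\dots\}$ if every closed interval of length $\Delta$ contains at most $N+\Delta/\tau$ of the points $t_i$. Equivalently, any $k$ consecutive dwell times have sum at least $(k+1-N)\tau$. Let $\mathcal A(\tau,N)$ denote this class. The next theorem shows why it has to be replaced by $\mathcal G(\tau)$. It concerns the scalar model, for which $x_i=P_ix_0$.

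\begin{theorem}\label{thm:adt}
Let Condition \ref{c1} hold and let $\tau>0$ be arbitrary.
\begin{enumerate}[\rm(1)]
\item For every $r>0$ there is a periodic sequence with $\frac1i\sum_{l<i}h_l^{\,r}\ge\tau^r$ for all $i\geq1$ and $P_i\to\infty$.
\item If $\nu<1$, there is a sequence of period two in $\mathcal A(\tau,2)$ with $P_i\to\infty$.
\item If $\nu=1$, then $P_i\to0$ for every sequence in $\mathcal A(\tau,N)$ if and only if
\[
\kappa^NE_\mu\big(-\gamma(N\tau)^\mu\big)<1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), let one period consist of $m^{1/r}\tau$ followed by $m-1$ terms equal to $T/2$. The condition on the means holds. One period contributes the factor $\kappa\Phi(m^{1/r}\tau)\big(\kappa\Phi(T/2)\big)^{m-1}$. It exceeds one for large $m$, since $\kappa\Phi(T/2)>1$ and $\Phi$ decays algebraically.

For (2), alternate $2\tau$ and $\varepsilon$. Among $k$ consecutive terms, at least $(k-1)/2$ equal $2\tau$, so the sequence lies in $\mathcal A(\tau,2)$. As $\lambda<1$, one has $\kappa^2\Phi(2\tau)\Phi(\varepsilon)>1$ for small $\varepsilon$.

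For (3), note that $\Phi(h)=E_\mu(-\gamma h^\mu)$. Take a sequence in $\mathcal A(\tau,N)$ and put $\bar h_l=\min(h_l,N\tau)$. Suppose that $j$ of the first $i$ dwell times exceed $N\tau$. The others form $j+1$ runs, possibly empty, and a run of $k$ terms has sum at least $(k+1-N)\tau$. Hence
\[
\sum_{l<i}\bar h_l\ge jN\tau+\big(i-j+(j+1)(1-N)\big)\tau=(i+1-N)\tau.
\]
As $\Phi$ is decreasing and log-convex with $\Phi(0)=1$, one has $\Phi(h_l)\le\Phi(N\tau)^{\bar h_l/(N\tau)}$. Thus $P_i\le\kappa^i\Phi(N\tau)^{(i+1-N)/N}$, which tends to zero if $\kappa^N\Phi(N\tau)<1$.

Conversely, let $\kappa^N\Phi(N\tau)\ge1$. Choose $\varepsilon_j>0$ with $\prod_j\Phi(\varepsilon_j)>0$. Let the $j$-th block of the sequence consist of $N\tau$ followed by $N-1$ terms equal to $\varepsilon_j$. Among $k$ consecutive terms, at least $\lfloor k/N\rfloor\ge(k+1-N)/N$ equal $N\tau$, so the sequence lies in $\mathcal A(\tau,N)$. Since $P_{mN}\ge\prod_j\Phi(\varepsilon_j)^{N-1}>0$ for all $m$, the product does not tend to zero.
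\end{proof}

\begin{remark}
By \eqref{eq:limits}, the critical $\tau$ in statement (3) is asymptotic to
\[
\frac1N\Big(\frac{\kappa^N}{\gamma\,\Gamma(1-\mu)}\Big)^{1/\mu}\qquad\text{as }N\to\infty.
\]
It grows exponentially with the chatter bound, whereas the integer order threshold $(\log\kappa)/\gamma$ does not depend on $N$.
\end{remark}

\section{Concluding remarks}
For Hilfer systems with changed lower bounds, with $\nu<1$ or $\kappa>1$, generalized Mittag-Leffler stability gives weighted decay once the geometric dwell time exceeds $\tau_*$. Neither this threshold nor the exponent $\beta(\tau)$ can be improved within that class of systems. Whether equal spacing or bursts determine the threshold depends on the order, the type and the gain, and the answer for an intermediate type cannot be inferred from the Caputo and Riemann-Liouville cases. The necessary and sufficient condition for an individual system has been proved only for linear systems satisfying Condition \ref{c2}. Reducible pairs, singular jump matrices and a converse theorem for nonlinear systems are left as future problems.

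\end{document}
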